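# Exact Over-the-Air Second-Order Federated Learning with Order-Optimal Channel Usage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Second-order methods and over-the-air computation both lower the communication cost of federated learning (FL). Yang et al. combined them, but their convergence bound has an additive error in every iteration and a contraction factor that grows with the condition number $\kappa$. We give an algorithm for the same channel that has neither defect. If the local Hessians have relative error $\lambda\le 1/2$, it converges to the exact minimizer from any starting point, at a linear-quadratic rate whose linear factor is arbitrarily close to $\lambda^2$. The transmit power is fixed, no Hessian is transmitted, and the cost of an iteration does not depend on $\kappa$. With device sampling and power control, local convergence to relative accuracy $\varepsilon$ takes $O(d\log(m/\varepsilon))$ channel uses in total at any fixed SNR, for $m$ devices and dimension $d\gtrsim\log\log(m/\varepsilon)$. A converse shows that this order is optimal for $\varepsilon\lesssim m^{-1/2}$.

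**Index Terms.** Federated learning, over-the-air computation, Newton's method, lattice quantization.

## I. Introduction

In wireless FL, $m$ devices train a $d$-dimensional model through a server, and the uplink is usually the bottleneck. Second-order methods such as DANE [2], GIANT [3] and COMRADE [4] reduce the number of rounds. Over-the-air computation (AirComp) [5] shortens each round by letting the channel add the devices' signals.

Yang et al. [1] aggregate local Newton steps by AirComp. For the error $\Delta_t=w_t-w^*$, their main theorem states that

$$
\mathbb E\|\Delta_{t+1}\|\le\max\Big\{\sqrt{\tfrac{\kappa_t\zeta^2}{1-\zeta^2}}\,\|\Delta_t\|,\ \tfrac{L}{\sigma_{\min}(H_t)}\|\Delta_t\|^2\Big\}+\epsilon' . \tag{1}
$$

Here $\kappa_t$ is the condition number of the Hessian $H_t$, and under full participation $\zeta$ is of the order of the relative error of the local Hessians. The bound contracts only if $\zeta\lesssim\kappa_t^{-1/2}$. Moreover, $\epsilon'$ stays positive even on a noiseless channel.

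Other second-order AirComp methods use ADMM [6], diagonal curvature [7] or Hessian estimation at the server [8], all with linear analog aggregation. Lattice codes with modulo decoding have been applied to stochastic first-order optimization over the air, where the rates are polynomial [9].

The closest high-accuracy results concern noiseless digital links. For least squares, Alimisis et al. [10] use $O(md^2\log(dm\kappa)+md\log(m\kappa)\log(1/\varepsilon))$ bits. Ghadiri et al. [11] use $\tilde O(md(B+\log\kappa)\log(1/\varepsilon)+d^2B)$ bits for $B$-bit data. These two results do not need similar Hessians. They do pay for a preconditioner, for $\log\kappa$ bits per coordinate in every iteration, and for each device separately. We show that under the Hessian similarity used in [1], all three costs can be avoided on a noisy channel.

The difficulty is that superposition requires a code shared exactly by all devices, while each device knows the relevant geometry only through its own Hessian. We observe that it is enough to agree on the $d$ Cholesky pivots, and that this takes two bits per pivot. The pivots define one lattice that is good in every local metric. Each device rounds in its own metric and also decodes the sum in its own metric, so the server only relays.

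Several ingredients are borrowed. The rounding is Babai's [12], and grid spacings inversely proportional to Cholesky pivots appear in WaterSIC [13] for a single known metric. Decoding a sum from additive hashes goes back to [14], [5]. Sending residues to a receiver with side information is the Wyner–Ziv idea [15], also used in [10]. Our Newton direction is that of GIANT, the damped phase follows self-concordant analysis [16], and the sampling rule is a form of nested variance reduction [17].

### A. Contributions

1. We replace (1) by a linear-quadratic recursion with no additive term and no condition number, and prove global convergence (Theorem 1). The local gradients may differ arbitrarily.
2. We design a device sampling rule under which $m$ enters the total number of channel uses only through $\log(m/\varepsilon)$. A peak power constraint costs a further factor $\log\log m$ (Theorem 2).
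3. We prove a matching converse. We also show that any protocol in which the server holds the iterate must pay for $\Omega(d\log\kappa)$ nats (Theorem 3).

### B. Organization and Notations

Section II gives the model and the algorithm, and Section III analyzes convergence. Section IV treats device selection, power control and optimality. Section V concludes, and the proofs are in the appendices.

We write $\|\cdot\|$ for the Euclidean norm and $\|x\|_A=(x^{\mathsf T}Ax)^{1/2}$. The entrywise reduction of $x$ modulo 1 into $[-\frac12,\frac12)$ is $\langle x\rangle$. Constants in $O(\cdot)$ are absolute unless stated otherwise.

## II. Federated Learning Model and Algorithm

### A. Federated Learning System

Device $i$ holds a fraction $\alpha_i=|\mathcal D_i|/n>0$ of the data and has a twice continuously differentiable loss $F_i$. The goal is the minimizer $w^*$ of $F=\sum_i\alpha_iF_i$. Let $H=\nabla^2F$ and $H_i=\nabla^2F_i$, and write $H_t,H_{t,i}$ for their values at $w_t$. We measure progress by the Newton decrement

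$$\nu(w)=\|\nabla F(w)\|_{H(w)^{-1}}.$$

All devices know $w_0$, a positive bound $r_0\ge\nu(w_0)$, and the constants $M,\lambda$ of Section III-A.

### B. Federated Second-Order Optimization Algorithm

The algorithm uses two operations.

**Grid agreement at $w$.** Let $H_i(w)=R_i^{\mathsf T}R_i$ be the Cholesky factorization, with $R_i$ upper triangular. Device 1 rounds $\log_2(R_1)_{jj}$ to the nearest integer $c_j$ and announces $c_j\bmod4$. Device $i$ takes the integer in that residue class nearest to $\log_2(R_i)_{jj}$. The grid is $D=\operatorname{diag}(2^{-c_j})$.

**Aggregation.** The call $\mathrm{Agg}(x_i;A_i,D,r,\theta)$ takes a vector $x_i$ from each sender and a metric $A_i$ from every device. If $\sum_ix_i$ has size at most $r$, all devices obtain the same estimate of it, with error at most $\theta r$. Section II-C implements this call.

**Algorithm 1.** Fix $\theta\in(0,\frac1{32}]$ and let $\rho=\lambda^2+2\theta$. Agree on a grid $D_0$ at $w_0$. For $t=0,1,\dots$:

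1. **Gradient round.** Compute $\hat g_t=\mathrm{Agg}\big(\alpha_i\nabla F_i(w_t);H_{t,i}^{-1},D_t^{-1},r_t,\theta\big)$.
2. **Direction round.** Compute $\hat p_t=\mathrm{Agg}\big((1-\lambda^2)\alpha_iH_{t,i}^{-1}\hat g_t;H_{t,i},D_t,2r_t,\theta/2\big)$. Device 1 attaches its grid residues at $w_t$, which define $D_{t+1}$. It also attaches a flag, raised if $\|\hat g_t\|_{H_{t,1}^{-1}}\le r_t/3$.
3. **Model update.** Every device sets

$$
(w_{t+1},r_{t+1})=\begin{cases}
(w_t-\hat p_t,\ \rho r_t+Mr_t^2)& Mr_t\le\frac18\quad\text{(full step)},\\
(w_t,\ r_t/2)& Mr_t>\frac18,\ \text{flag raised}\quad\text{(null step)},\\
\big(w_t-\frac{\hat p_t}{32Mr_t},\ 2r_t\big)&\text{otherwise}\quad\text{(damped step)}.
\end{cases}
$$

### C. Communication Model

We use the channel of [1]. In each slot a server with $k$ antennas receives $\sum_ih_i\chi_i+\mathcal{CN}(0,\sigma^2I_k)$, subject to $\mathbb E|\chi_i|^2\le P_0$. The vectors $h_i$ are known and may change between blocks. The downlink is ideal, so it can also supply shared randomness.

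Suppose that in each block some unit beamformer $a$ gives $P_0|a^{\mathsf H}h_i|^2/\sigma^2\ge\Gamma$ for all $i$, where $\Gamma>0$ is arbitrary. To send $u,u'\in[-\frac12,\frac12]$, device $i$ uses uniform forcing,

$$\chi_i=\sqrt{2\Gamma}\,\sigma\,(u+\mathrm ju')/(a^{\mathsf H}h_i).$$

Then $|\chi_i|^2\le P_0$ always. After beamforming and scaling, $N$ slots realize the real channel

$$
y=\sum_iu_i+e,\qquad u_i\in[-\tfrac12,\tfrac12]^{2N},\qquad e\sim\mathcal N\big(0,\tfrac1{4\Gamma}I\big). \tag{2}
$$

Repeating every slot $K$ times and averaging replaces $\Gamma$ by $K\Gamma$.

A call to $\mathrm{Agg}$ with at most $b$ senders proceeds as follows, with $s=\theta r/(3b\sqrt d)$.

1. Sender $i$ rounds $x_i$ to a point $sDz_i$, $z_i\in\mathbb Z^d$, in the metric $A_i$, as in Lemma 1(a) below.
2. It transmits $u_i=\langle Gz_i\rangle$, where $G$ is a fresh shared matrix with independent entries uniform on $[0,1)$. The server broadcasts $y$.
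3. Device $i$ minimizes $\|\langle y-Gz\rangle\|$ over the list $\mathcal C_i=\{z\in\mathbb Z^d:\|sDz\|_{A_i}\le3r\}$ and outputs $sDz$.

Device 1 attaches bits by appending them to $z_1$. The other devices append zeros, and each list is extended by all bit patterns.

## III. Theoretical Convergence Analysis

### A. Preliminaries

**Assumption 1.** $F$ has a minimizer, $H(w)\succ0$ for all $w$, and whenever $x:=M\|v\|_{H(w)}\le1$,

$$(1-x)H(w)\preceq H(w+v)\preceq(1+x)H(w).$$

**Assumption 2.** For some $\lambda\le\frac12$ and all $i,w$, we have $(1-\lambda)H(w)\preceq H_i(w)\preceq(1+\lambda)H(w)$.

Assumption 1 holds with $M=0$ for least squares and with $M=4$ for standard self-concordant $F$. It holds with $M=L/\gamma^{3/2}$ if $F$ is $\gamma$-strongly convex with an $L$-Lipschitz Hessian. Assumption 2 is the property that [1] derives from its condition on the local sample sizes. As in [1], Theorem 1 needs it only at the iterates.

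Call a positive diagonal matrix $D$ *adapted* to $A$ if $A=R^{\mathsf T}R$ for an upper or lower triangular $R$ with all $R_{jj}D_{jj}\in[\frac14,4]$. The off-diagonal entries of $R$ are unrestricted, which is why $\kappa$ never appears below.

**Lemma 1.** Let $D$ be adapted to $A$.

(a) For every $x$ and $s>0$, back-substitution finds $z\in\mathbb Z^d$ with $\|x-sDz\|_A\le2s\sqrt d$.

(b) At most $\big(\sqrt{2\pi \mathrm e}\,(4\beta+\frac12)\big)^d$ integer vectors satisfy $\|Dz\|_A\le\beta\sqrt d$.

(c) If $q$ is an integer and $\|Dz\|_A<q/8$, back-substitution recovers $z\in\mathbb Z^d$ from $z\bmod q$.

**Lemma 2.** Grid agreement at $w$ gives all devices the same $D$. If $M\|w'-w\|_{H(w)}\le\frac12$, then for every $i$, $D$ is adapted to $H_i(w')$ and $D^{-1}$ is adapted to $H_i(w')^{-1}$.

### B. Convergence Analysis

For a payload of $B\ge1$ nats, put $K=\lceil2\pi\mathrm e/\Gamma\rceil$ and

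$$
N_\Gamma(B)=K\Big\lceil\frac{B}{\ln(K\Gamma/2\pi)}\Big\rceil=O\Big(1+\frac{B}{\ln(1+\Gamma)}\Big). \tag{3}
$$

**Lemma 3.** Fix integer vectors $z_i$ and finite lists $\mathcal C_i$, each containing $z=\sum_iz_i$. If $B\ge\ln|\bigcup_i\mathcal C_i|+\ln(1/\delta)$, then $N_\Gamma(B)$ slots suffice for all devices to decode $z$, with joint probability at least $1-\delta$.

**Lemma 4.** Suppose that $\frac12A\preceq A_i\preceq2A$ and that $D$ is adapted to $A_i$, for every $i$. Let $\|\sum_ix_i\|_A\le r$ and $\theta\le1$. With probability at least $1-\delta$, $\mathrm{Agg}$ gives all devices the same $\hat x$, and $\|\hat x-\sum_ix_i\|_A\le\theta r$. It uses

$$N_\Gamma\big(d\ln(300b/\theta)+\ln(1/\delta)\big)$$

slots. Each attached bit adds $\ln2$ to the payload.

Lemmas 1–4 are proved in Appendix A. They lead to the main result.

**Theorem 1.** Let Assumptions 1 and 2 hold, let $\delta\in(0,1)$, and put $\delta_t=\delta/(5(t+1)^2)$. Give each round of iteration $t$

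$$N_\Gamma\big(d\ln(4800m/\theta)+\ln(1/\delta_t)\big) \tag{4}$$

slots, and give the initial grid agreement as many as a round of iteration 0. With probability at least $1-\delta$, all devices hold the same $w_t$ and $\nu(w_t)\le r_t$ for all $t$. On this event there is a time

$$T_0\le8\cdot10^4M^2\big(F(w_0)-F(w^*)\big)+\log_2(1+16Mr_0)$$

such that, for all $t\ge T_0$,

$$
r_{t+1}=(\lambda^2+2\theta)\,r_t+Mr_t^2\le\frac{r_t}2,\qquad\|\Delta_t\|_{H_t}\le3r_t,\qquad F(w_t)-F(w^*)\le r_t^2. \tag{5}
$$

The proof is in Appendix B. We make four observations.

**1) There is no error floor.** Noise affects only the length of a round, and the local gradients do not enter the bound. In the norm of (1), $\|\Delta_t\|\le3r_t/\sqrt{\sigma_{\min}(H_t)}$. This conversion factor is paid once rather than in every iteration.

**2) The rate does not depend on conditioning.** If $\delta_t\ge\mathrm e^{-d}$ and $\Gamma\ge10^5m/\theta$, each round fits in one block of $d$ slots. At high SNR, two blocks then contract by $\lambda^2+O(m/\Gamma)$, whereas the linear factor of (1) over two blocks is at least $\kappa_t\zeta^2$. The leading term of $T_0$ is the usual one for centralized damped Newton, and $T_0=0$ for least squares.

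**3) Deep fades cause delay but no bias.** Suppose that only some devices reach $\Gamma$ in each block, but every device is served in every window of $\tau$ blocks. Each device sends its symbols in one block of the window, and the server adds the outputs. This realizes (2) with $\Gamma/\tau$, so only the slot count changes.

**4) Polynomial-time decoding costs logarithmic factors.** The list search is exponential in $d$. Instead, let $J=\lceil\log_2(73b\sqrt d/\theta)\rceil$ and send $\langle2^{-j}z_i\rangle$ for $j=1,\dots,J$. With $O(1+\ln(dJ/\delta)/\Gamma)$ repetitions, all noise entries are below $\frac14$ in magnitude with probability $1-\delta$. Given $z\bmod2^{j-1}$, each entry of the $j$-th signal has two possible values at distance $\frac12$, so $z\bmod 2^j$ is recovered. Since $\|Dz\|_{A_i}\le9b\sqrt d/\theta<2^J/8$, Lemma 1(c) then gives $z$. The slot count is still free of $\kappa$.

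## IV. System Optimization

### A. Problem Formulation

For constant $\lambda$ and $\Gamma$, Algorithm 1 spends order $d\ln m$ slots to halve the error, because $m$ rounding errors add up. We now reduce the total number of slots by choosing which devices transmit and at what power. All devices will transmit only once every $\Theta(\ln m)$ steps, and small samples will track the gradient in between.

We assume $Mr_0\le1/576$. This is no restriction for least squares. In general, Algorithm 1 reaches this condition in $T_0+7$ iterations.

### B. Device Selection and Power Control

Freeze $A=H(w_0)$, $A_i=H_i(w_0)$ and the grid $D$ agreed at $w_0$. Gradients are aggregated with $(A_i^{-1},D^{-1})$ and directions with $(A_i,D)$. Let $Q$ be the smallest power of two with $Q\ge\max\{8,\frac18\ln m\}$, and put

$$\theta_\ell=\frac{(3/4)^{2\ell}}{1536\,\ell},\qquad b_\ell=\lceil9Q/\theta_\ell^2\rceil,\qquad\omega=\frac{(3/4)^Q}{32Q}.$$

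**Algorithm 2.** Aggregate $\nabla F(w_0)$ over all devices, with radius $r_0$ and error $\omega r_0$. This gives the initial state $(w,\hat g,r)$, with $w=w_0$ and $r=r_0$. An epoch sets $v_0=w$, $\hat g_0=\hat g$ and $\varrho_j=(3/4)^jr$. It runs steps 1 and 2 for $j=0,\dots,Q-1$, and then step 3.

1. **Sampled round (for $j\ge1$).** Let $\ell$ be the largest power of two dividing $j$. Draw $b_\ell$ devices independently with probabilities $\alpha_i$. Aggregate the sample mean of $\nabla F_i(v_j)-\nabla F_i(v_{j-\ell})$, with radius $24\varrho_{j-\ell}$ and relative accuracy $\theta_\ell$. Add it to $\hat g_{j-\ell}$ to obtain $\hat g_j$. The drawn devices use peak power $\Xi P_0$.
2. **Step.** Device 1 forms $p_j=(1-\lambda^2)A_1^{-1}\hat g_j$ and replaces it by $0$ if $\|p_j\|_{A_1}>2\varrho_j$. It sends $p_j$ by $\mathrm{Agg}$, with radius $3\varrho_j$ and error $\varrho_j/32$. All devices set $v_{j+1}=v_j-\hat p_j$.
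3. **Verification.** Aggregate $\nabla F(v_Q)$ over all devices, with radius $14r$ and error $\omega\varrho_Q$, to obtain $\hat g^+$. Device 1 announces whether $\|\hat g^+\|_{A_1^{-1}}\le2\varrho_Q$. If so, the epoch is accepted and the state becomes $(v_Q,\hat g^+,3\varrho_Q)$. Otherwise the state is unchanged.

**Theorem 2.** Let Assumptions 1 and 2 hold, with $Mr_0\le1/576$, $0<\varepsilon\le r_0$ and $\delta\in(0,1)$. Put

$$\Lambda=\ln\frac{4mr_0}{\varepsilon\delta},\qquad\bar d=d+\ln\frac\Lambda\delta.$$

There is an absolute $c>0$ such that the following holds if $\Xi=1$ or $1\le\Xi\le c\,m^{-1/4}/\max_i\alpha_i$. With probability at least $1-\delta$, Algorithm 2 gives all devices a common $w$ with $\nu(w)\le\varepsilon$, using a predetermined number

$$
O\left(\Lambda+\frac{\bar d\,\Lambda}{\ln(1+\Gamma)}+\frac{\bar d\,\Lambda\,\ln\ln(16m)}{\ln(1+\Xi\Gamma)}\right) \tag{6}
$$

of slots. Every slot satisfies $\mathbb E|\chi_i|^2\le P_0$, where the expectation includes the sampling. For $\Xi=1$, $|\chi_i|^2\le P_0$ always.

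The proof is in Appendix C.

### C. Optimality

The converse allows arbitrary coding, unlimited feedback and shared randomness. Information about the data must reach the server through the channel.

**Theorem 3.** Let the channel vectors be fixed in advance, with $P_0\|h_i\|^2/\sigma^2\le\bar\Gamma$ in all slots. Consider an $N$-slot protocol that meets the average power constraint. Suppose it succeeds with probability at least $\frac12$ on every quadratic instance with $\lambda=0$ and $\nu(w_0)\le r_0$.

(a) If $m\ge2$ and success means that every device outputs some $\hat w$ with $\nu(\hat w)\le\varepsilon$, then, even for $\kappa=1$,

$$N\ln(1+\bar\Gamma)\ge\tfrac d2\ln(r_0/\varepsilon)-\ln2 .$$

(b) If $d\ge2$, the instances have condition number $\kappa$, and success means that the server outputs some $\hat w$ with $\nu(\hat w)\le r_0/2$, then

$$Nk\ln(1+m^2\bar\Gamma)\ge\tfrac{d-1}4\ln\kappa-\ln2 .$$

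The proof is in Appendix D.

**Corollary 1.** Fix $\Gamma$, $\bar\Gamma$ and $\delta\le\frac12$. Let $m\ge2$, $\max_i\alpha_i\le m^{-1/2}$, $\varepsilon\le r_0/(16\sqrt m)$ and $d\ge\ln\Lambda$. Over the problems of Theorem 2, the minimax number of slots is

$$\Theta\big(d\ln(r_0/\varepsilon)\big),$$

with constants depending only on $\Gamma,\bar\Gamma,\delta$.

*Proof.* Take $\Xi=\max\{1,\min\{\ln m,c\,m^{1/4}\}\}$. Then $\ln\ln(16m)/\ln(1+\Xi\Gamma)$ is bounded, $\bar d=O(d)$ and $\Lambda=O(\ln(r_0/\varepsilon))$. Apply (6) and Theorem 3(a). ∎

Theorem 3(b) explains why our devices hold the iterate. With the iterate at the server, as in [1], even one halving of the decrement cannot have a cost free of $\kappa$. If the server needs the final model, device 1 can upload it once on a Euclidean grid. For least squares with known spectral bounds, Lemma 4 with $A=D=I$ and the server as decoder gives a payload of $O(d\ln(2\kappa r_0/\varepsilon)+\ln(1/\delta))$.

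## V. Conclusion

Over-the-air second-order FL can converge exactly at a cost free of the condition number, and its local phase can use the optimal order of channel uses. Compared with [1], this takes a modulo transceiver, two rounds per iteration, and devices that keep the model. The guarantees hold with high probability and assume exact arithmetic. The order-optimal bounds use exhaustive decoding, the constants are not optimized, and we report no experiments. We do not know whether the additive $d\ln m$ term, or the factor $\ln\ln m$ under peak power, is necessary.

## Appendix A: Proofs of Lemmas 1–4

**Lemma 1.** The matrix $U=RD$ is triangular with diagonal in $[\frac14,4]$. Order the indices so that $(Uz)_j$ depends only on $z_j$ and earlier entries.

(a) Choose the $z_j$ in this order so that $|(Rx/s-Uz)_j|\le U_{jj}/2\le2$. Then $\|x-sDz\|_A=s\|Rx/s-Uz\|\le2s\sqrt d$.

(b) If $z\ne z'$, then $|(Uz-Uz')_j|\ge\frac14$ at the first index where they differ. Hence the open cubes of side $\frac14$ centered at the points $Uz$ are disjoint. The cubes being counted lie in a ball of radius $(\beta+\frac18)\sqrt d$, whose volume is at most $(\sqrt{2\pi\mathrm e}\,(\beta+\frac18))^d$. Divide by $4^{-d}$.

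(c) Each $(Uz)_j$ lies in $(-q/8,q/8)$. Given the earlier entries, changing $z_j$ by a nonzero multiple of $q$ moves $(Uz)_j$ by at least $q/4$. So exactly one member of the residue class is admissible. ∎

**Lemma 2.** The Cholesky factor $R$ of a matrix $A$ satisfies

$$R_{jj}^2=\min\{x^{\mathsf T}Ax:\ x_j=1,\ x_l=0\text{ for }l>j\}.$$

Thus $R_{jj}^2$ is monotone and homogeneous in $A$. Since $\frac13H_1(w)\preceq H_i(w)\preceq3H_1(w)$,

$$|\log_2(R_i)_{jj}-c_j|\le\tfrac12+\tfrac12\log_23<2,$$

so every device recovers $c_j$.

Assumptions 1 and 2 give $\frac16H_1(w)\preceq H_i(w')\preceq6H_1(w)$. The Cholesky factor $R$ of $H_i(w')$ therefore has $R_{jj}2^{-c_j}\in[12^{-1/2},12^{1/2}]\subset[\frac14,4]$. For the inverse, use the triangular factor $R^{-\mathsf T}$, whose diagonal entries are $1/R_{jj}$. ∎

**Lemma 3.** Let $\Gamma'=K\Gamma$ and $N=\lceil B/\ln(\Gamma'/2\pi)\rceil$, and give $G$ exactly $2N$ rows. Modulo 1 we have $y=Gz+e$, so the true sum has score $\|\langle e\rangle\|\le\|e\|$.

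For an integer vector $z'\ne z$, the vector $V=\langle G(z-z')+e\rangle$ is uniform on the cube and independent of $e$. By Markov's inequality,

$$
\mathbb P(\|V\|\le\|e\|)\le\mathbb E\exp(\Gamma'\|e\|^2)\ \mathbb E\exp(-\Gamma'\|V\|^2)\le2^N(\pi/\Gamma')^N\le\mathrm e^{-B}.
$$

By a union bound, with probability at least $1-\delta$ the vector $z$ is the unique minimizer over $\bigcup_i\mathcal C_i$. It is then the unique minimizer over each list. ∎

**Lemma 4.** By Lemma 1(a), each rounding error has $A$-norm at most $2\sqrt2\,s\sqrt d\le\theta r/b$. So $\hat x=sD\sum_iz_i$ has the stated accuracy. Also $\|\hat x\|_{A_i}\le2\sqrt2\,r\le3r$, so $\sum_iz_i$ lies in every list.

Since $A_1\preceq4A_i$, every list is contained in $\{z:\|Dz\|_{A_1}\le18b\sqrt d/\theta\}$. By Lemma 1(b), this set has at most $(72.5\sqrt{2\pi\mathrm e}\,b/\theta)^d\le(300b/\theta)^d$ elements. Each attached bit doubles the count. Apply Lemma 3. ∎

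## Appendix B: Proof of Theorem 1

We show by induction that, as long as all calls succeed, $\nu(w_t)\le r_t$ and the grids are adapted at $w_t$. Drop the index $t$, and write $g=\nabla F(w)$ and $\nu=\nu(w)$.

**The direction.** Lemma 4 with $A=H^{-1}$ gives $\|\hat g-g\|_{H^{-1}}\le\theta r$. The matrices $X_i=H^{-1/2}H_iH^{-1/2}$ have spectra in $[1-\lambda,1+\lambda]$ and satisfy $\sum_i\alpha_iX_i=I$. On that interval, $2-x\le1/x\le(2-x)/(1-\lambda^2)$. Hence

$$(1-\lambda^2)I\preceq W:=(1-\lambda^2)\sum_i\alpha_iX_i^{-1}\preceq I.$$

The exact sum in the direction round is $H^{-1/2}WH^{-1/2}\hat g$. Its $H$-norm is at most $\nu+\theta r\le2r$. Lemma 4 with $A=H$ therefore applies and gives

$$
\|\hat p-H^{-1}g\|_H\le\lambda^2\nu+2\theta r\le\rho r,\qquad\|\hat p\|_H\le\nu+2\theta r\le\tfrac{17}{16}r. \tag{7}
$$

**One step.** Let $w^+=w-\eta\hat p$ with $\eta\le1$, and suppose $x:=M\eta\|\hat p\|_H\le\frac12$. We have

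$$\nabla F(w^+)=(1-\eta)g+\eta(g-H\hat p)-\eta\int_0^1\big(H(w-s\eta\hat p)-H\big)\hat p\,ds.$$

Assumption 1 and the inequality $(1-x)^{-1/2}\le1+x$ yield

$$
\nu(w^+)\le(1+x)\big[(1-\eta)r+\eta\rho r+\tfrac M2\eta^2\|\hat p\|_H^2\big]. \tag{8}
$$

**Full step.** Here $\eta=1$, $x\le\frac{17}{16}Mr\le\frac{17}{128}$ and $\rho\le\frac5{16}$. By (8),

$$\nu(w^+)\le\rho r+\Big[\tfrac{17}{16}\cdot\tfrac5{16}+\tfrac{145}{128}\cdot\tfrac{289}{512}\Big]Mr^2\le\rho r+Mr^2\le\tfrac7{16}r .$$

In particular, all later steps are full steps.

**Null step.** The raised flag implies $\nu\le\sqrt{3/2}\,r/3+r/32\le r/2$.

**Damped step.** Here $\eta=1/(32Mr)<\frac14$ and $x\le\frac{17}{512}$, so (8) gives $\nu(w^+)\le2r$. The flag is not raised, so $\nu\ge r/(3\sqrt2)-r/32\ge r/5$. Thus $2\theta r\le\frac5{16}\nu$, and (7) gives $g^{\mathsf T}\hat p\ge\frac7{16}\nu^2$ and $\|\hat p\|_H\le\frac{21}{16}\nu$. Therefore

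$$
F(w)-F(w^+)\ge\tfrac7{16}\eta\nu^2-\tfrac{1+x}2\big(\tfrac{21}{16}\big)^2\eta^2\nu^2\ge\tfrac3{16}\eta\nu^2\ge\frac{3r}{12800M}>\frac1{40000M^2}.
$$

In all three cases $M\|w^+-w\|_H\le\frac12$. By Lemma 2 the next grid is adapted, which closes the induction.

**The time $T_0$.** Let $T_0$ be the first $t$ with $Mr_t\le\frac18$. Suppose that $t<T_0$ and that the first $t$ iterations contain $a$ damped steps. Then $a\le40000M^2(F(w_0)-F(w^*))$ and $r_t=2^{2a-t}r_0$. Since $Mr_t>\frac18$, we get $t<2a+\log_2(8Mr_0)$. This gives the bound on $T_0$.

**Distance to the optimum.** Let $0<\nu$ and $M\nu\le\frac18$; the case $\nu=0$ is trivial. For $\|v\|_H\le3\nu$, Taylor's formula gives

$$F(w+v)-F(w)\ge-\nu\|v\|_H+\|v\|_H^2\int_0^1(1-s)(1-\tfrac38s)\,ds=-\nu\|v\|_H+\tfrac7{16}\|v\|_H^2 .$$

The right side is positive when $\|v\|_H=3\nu$, so convexity gives $\|w-w^*\|_H\le3\nu$. Minimizing the right side gives $F(w)-F(w^*)\le\frac47\nu^2$.

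**Cost and reliability.** The direction round has the larger payload. Apart from $\ln(1/\delta_t)$, it is $d\ln(600m/\theta)+(2d+1)\ln2\le d\ln(4800m/\theta)$. The initial agreement is covered by Lemma 3. Given success so far, each call of iteration $t$ fails with probability at most $\delta_t$. The total failure probability is at most $\delta_0+2\sum_t\delta_t=(1+\pi^2/3)\delta/5<\delta$. ∎

## Appendix C: Proof of Theorem 2

Write $\|\cdot\|_*=\|\cdot\|_{A^{-1}}$. We first analyze the execution in which every call decodes correctly. It maintains the invariant

$$\|\nabla F(w)\|_*\le r,\qquad\|\hat g-\nabla F(w)\|_*\le\omega r. \tag{9}$$

**All radii are valid, whatever the samples.** Clipping ensures $\|p_j\|_A\le2\sqrt2\varrho_j$, so $\|\hat p_j\|_A\le3\varrho_j$. Hence $\|v_j-v_{j'}\|_A\le12\varrho_{j'}$ for $j'<j$.

Since $Q\ge8$, an accepted epoch multiplies $r$ by $3(3/4)^Q\le\mathrm e^{-Q/8}<\frac12$. So all points visited lie within $A$-distance $24r_0$ of $w_0$. On this ball,

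$$\tfrac{23}{24}A\preceq H(v)\preceq\tfrac{25}{24}A,\qquad0\preceq H_i(v)\preceq2A.$$

It follows that $\|\nabla F_i(v_j)-\nabla F_i(v_{j-\ell})\|_*\le24\varrho_{j-\ell}$ and $\|\nabla F(v_Q)\|_*\le r+\frac{25}{24}\cdot12r\le14r$. Thus Lemma 4 applies to every call.

On acceptance, $\|\nabla F(v_Q)\|_*\le(2\sqrt{3/2}+\omega)\varrho_Q\le3\varrho_Q$, so (9) is preserved.

**Sampling error.** Consider the mean of $b$ i.i.d. vectors of norm at most $Z$. Its expected distance from its expectation is at most $Z/\sqrt b$, and changing one vector changes that distance by at most $2Z/b$. By McDiarmid's inequality, the distance exceeds $(1+2\sqrt Q)Z/\sqrt b$ with probability at most $\mathrm e^{-2Q}$.

Call an epoch *good* if each of its sampling errors is at most

$$24\varrho_{j-\ell}\theta_\ell=\varrho_{j+\ell}/(64\ell).$$

Since $b_\ell\ge(1+2\sqrt Q)^2/\theta_\ell^2$, an epoch is bad with conditional probability at most $Q\mathrm e^{-2Q}\le\mathrm e^{-Q}$.

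**A good epoch is accepted.** Including rounding, the increment computed at step $j$ has error at most $\varrho_{j+\ell}/(32\ell)$. Unroll $\hat g_j$ along the chain $j_0=j$, $j_{a+1}=j_a-\ell_a$, which ends at 0. The $\ell_a$ are the powers of two in the binary expansion of $j$, in increasing order. Hence $j-j_a<\ell_a$, and so $\varrho_{j_a+\ell_a}\le\varrho_j$. Using (9),

$$\|\hat g_j-\nabla F(v_j)\|_*\le\frac{\varrho_j}{32}\Big(\frac1Q+\sum_a\frac1{\ell_a}\Big)\le\frac{\varrho_j}{16}.$$

Suppose inductively that $\|\nabla F(v_j)\|_*\le\varrho_j$. Then $\|p_j\|_{A_1}\le\frac{17}{16}\sqrt2\,\varrho_j<2\varrho_j$, so no clipping occurs. The matrix $(1-\lambda^2)A^{1/2}A_1^{-1}A^{1/2}$ has spectrum in $[1-\lambda,1+\lambda]$. Therefore

$$\|\hat p_j-A^{-1}\nabla F(v_j)\|_A\le\big(\tfrac12+\tfrac3{32}+\tfrac1{32}\big)\varrho_j=\tfrac58\varrho_j .$$

The variation of the Hessian along the step contributes at most $\frac1{24}\cdot3\varrho_j$ to the next gradient. So $\|\nabla F(v_{j+1})\|_*\le\frac34\varrho_j=\varrho_{j+1}$. At the end, $\|\hat g^+\|_{A_1^{-1}}\le\sqrt2(1+\omega)\varrho_Q\le2\varrho_Q$, and the epoch is accepted.

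**Number of epochs.** Run $E=\lceil\frac{16}Q\ln\frac{4r_0}{\varepsilon\delta}\rceil$ epochs, so that $QE=O(\Lambda)$. At least $E/2$ of them are bad with probability at most $2^E\mathrm e^{-QE/2}\le\mathrm e^{-QE/4}\le\delta/2$. Otherwise the final state has $r\le\mathrm e^{-QE/16}r_0\le\varepsilon/2$, and $\nu(w)\le\sqrt{24/23}\,r\le\varepsilon$.

There are $(2Q+1)E+2\le3QE$ calls, counting announcements. Give each the failure probability $\delta/(6QE)$. The actual execution then equals the one analyzed, except with probability $\delta/2$. This adds $O(\bar d)$ to each payload.

**Slots.** Since $\ln m\le8Q$, a call involving all devices has payload $O(\bar dQ)$. The transmissions of device 1 in steps 2 and 3 total $O(\bar dQ)$ per epoch. These calls run at SNR $\Gamma$.

A sampled call has payload $O(\bar d(\ell+\ln Q))$ and runs at SNR $\Xi\Gamma$. The values of $\ell$ in an epoch sum to $\frac Q2\log_2Q$, so the sampled calls total $O(\bar dQ\ln Q)$ per epoch. Summing over epochs and using (3) gives (6).

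**Power.** Since $\ell\le Q/2$ and $Q\le\max\{8,\frac14\ln m\}$,

$$b_\ell=O\big(Q^3(4/3)^{2Q}\big)=O(\mathrm e^Q)\le m^{1/4}/c$$

for a suitable absolute $c$. Device $i$ is drawn with probability at most $b_\ell\alpha_i$. For $\Xi>1$, its expected power in a sampled slot is therefore at most $b_\ell\alpha_i\Xi P_0\le P_0$. All other slots, and all slots when $\Xi=1$, meet the peak constraint. ∎

## Appendix D: Proof of Theorem 3

Take $w_0=0$, and index the instance by a random vector $u$. Let $Y$ consist of all channel outputs and all protocol randomness. Suppose that any fixed output succeeds with probability at most $q$ over $u$. Apply the data processing inequality to the success event, under the joint law and the product law of $(u,Y)$. If an output computed from $Y$ succeeds with probability at least $\frac12$, this gives

$$I(u;Y)\ge\tfrac12\ln(1/q)-\ln2. \tag{10}$$

(a) Let $u$ be uniform in the ball of radius $r_0$. Take $F_1(w)=\frac12\|w-u/\alpha_1\|^2$ and $F_i(w)=\frac12\|w\|^2$ for $i\ge2$. Then $\nu(w)=\|w-u\|$, so we may take $q=(\varepsilon/r_0)^d$. The output of device 2 is a function of $Y$.

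Given the randomness and the past outputs, all channel inputs except that of device 1 are known. By the Gaussian maximum entropy bound, each slot adds at most $\ln(1+\bar\Gamma)$ to $I(u;Y)$. Apply (10).

(b) Let $u$ be uniform on the unit sphere and $H_u=\kappa I-(\kappa-1)uu^{\mathsf T}$. Take $F_i(w)=\frac12\|w-r_0u\|_{H_u}^2$ for all $i$, so that $\nu(0)=r_0$.

Write $\hat w=\beta u+v$ with $v\perp u$. Success means $(\beta-r_0)^2+\kappa\|v\|^2\le r_0^2/4$. It forces $\beta\ge r_0/2$ and $\|v\|\le r_0/(2\sqrt\kappa)$. So $u$ lies in the spherical cap around $\hat w/\|\hat w\|$ with angle $\varphi\le\pi/2$, where $\sin\varphi=\kappa^{-1/2}$.

The convex hull of this cap lies in a ball of radius $\sin\varphi$. Surface area is monotone under inclusion of convex bodies, so we may take $q=\kappa^{-(d-1)/2}$. The received signal power is at most $m^2\bar\Gamma\sigma^2$, so each slot adds at most $k\ln(1+m^2\bar\Gamma)$ to $I(u;Y)$. Apply (10). ∎
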